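# Existence of minimizers for an inf-convolution model: counterexamples and a curvature criterion

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the decomposition of a planar image into a $BV$ part, a bounded hessian part $v$ and an $L^2$ remainder, with a boundary condition on $\nabla v$. Existence of a minimizer is asserted in [2] for all $L^2$ data and all weights $\lambda,\mu$. We determine how far this holds, using the Euclidean norm on hessians. With the condition $\nabla v=0$, it fails on every Lipschitz domain whose boundary contains a smooth arc. With the condition $\partial_nv=0$, it holds on a smooth domain if and only if the boundary curvature is positive almost everywhere. Strict convexity is not enough. With the same condition on a rectangle of longer side $L$, every datum has a minimizer if and only if $\mu\ge\lambda L/2$.

**Keywords** Second order total variation · inf-convolution · nonexistence · boundary curvature

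**Mathematics Subject Classification** 49J45 · 26B30 · 68U10

## 1 Introduction

The Rudin-Osher-Fatemi (ROF) model [9] splits an image $u_d\in L^2(\Omega)$ into a function of bounded variation and a remainder. Chambolle and Lions [5] added a second order component in order to represent shading, and Bergounioux and Piffet [3] used such a component for texture analysis. The cost functional is

$$\mathcal F_{\lambda,\mu}(u,v)=\frac12\|u_d-u-v\|_2^2+\lambda TV(u)+\mu TV^2(v),\qquad \lambda,\mu>0 .$$

Without a boundary condition, existence of minimizers is well understood (see [4]).

Bergounioux [2] minimizes $\mathcal F_{\lambda,\mu}$ under a boundary condition on $v$. It is defined as $\nabla v=0$ in Section 2.1 of that paper and described as $\partial_nv=0$ in its Remark 1. We treat both versions. Theorem 3 of [2] asserts that a minimizer always exists, and the subsequent analysis describes these minimizers. Its proof passes to the limit in the trace of $\nabla v$. This step requires convergence of $TV^2$, which a minimizing sequence need not provide.

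Our purpose is to find out when the statement itself is true in the plane. We prove the following.

- With $\partial_nv=0$ on a rectangle of longer side $L$, all data have a minimizer exactly when $\mu\ge\lambda L/2$. In that range the ROF solution is already optimal. For all other weights, an $L^\infty$-open set of data, containing smooth images, has no minimizer (Theorem 2).
- With $\nabla v=0$, existence fails for large $\lambda/\mu$ on any Lipschitz domain with a smooth boundary arc, discs and squares included (Theorem 3).
- With $\partial_nv=0$ on a smooth domain, existence for all data and weights is equivalent to positivity of the curvature almost everywhere (Theorems 1 and 4).

Loss of boundary conditions is a classical feature of problems with linear growth. For bounded hessian functions, the use of a boundary penalty comes from plasticity [6, 12]. The closest geometric criteria concern first order Dirichlet problems: see Jenkins and Serrin [7] for minimal graphs, Sternberg, Williams and Ziemer [11] for least gradient functions, and Meyer [8] for rougher data and systems. In the planar least gradient problem, strict convexity is sufficient for continuous boundary data, while Spradlin and Tamasan [10] obtained nonexistence with boundary data built on a fat Cantor set.

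These results do not apply here. The Neumann condition constrains only one component of $\nabla v$, and competitors must remain gradients, so $\nabla v$ cannot be truncated. In our strictly convex counterexample the boundary datum is zero, and the Cantor set is the zero set of the curvature.

Section 2 sets up the functional framework. Section 3 contains a nonexistence criterion and the existence theorem. The counterexamples are built in Section 4.

## 2 Functional framework near the boundary

### 2.1 Spaces $BH_0(\Omega)$ and $BH_N(\Omega)$

Throughout, $\Omega\subset\mathbb R^2$ is bounded, open, connected and Lipschitz, and *smooth* means $\mathcal C^\infty$. Matrices carry the Euclidean (Frobenius) norm, and $(\cdot,\cdot)$ is the $L^2(\Omega)$ product.

The space $BH(\Omega)$ consists of the $v\in W^{1,1}(\Omega)$ whose hessian is a finite measure, and $TV^2(v)=|D^2v|(\Omega)$. In the sense of traces, we set

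$$BH_0(\Omega)=\{v\in BH(\Omega)\mid \nabla v=0\text{ on }\partial\Omega\},\qquad BH_N(\Omega)=\{v\in BH(\Omega)\mid \partial_nv=0\text{ on }\partial\Omega\},$$

$$\mathcal E(v)=TV^2(v)+\int_{\partial\Omega}|\partial_nv| .$$

We use the following standard facts [1, 6].

- We have $\|u-\bar u\|_2\le C_\Omega TV(u)$, where $\bar u$ is the mean of $u$.
- The quantity $\|v\|_1+TV^2(v)$ is an equivalent norm on $BH(\Omega)$. This space embeds continuously in $H^1(\Omega)$ and $\mathcal C^0(\bar\Omega)$, and compactly in $W^{1,1}(\Omega)$ and $L^2(\Omega)$.
- Each $v\in BH(\Omega)$ is a limit in $W^{1,1}$ of functions $v_n\in\mathcal C^\infty(\bar\Omega)$ with $TV^2(v_n)\to TV^2(v)$. The traces of $\nabla v_n$ then converge in $L^1$, so $\mathcal E(v_n)\to\mathcal E(v)$.

### 2.2 A Green formula

Let $G$ be a bounded domain of class $\mathcal C^{3,1}$. Near $\partial G$ we use as coordinates the arclength $\tau$ of the nearest boundary point and the signed distance $s$, positive in $G$. We write $\nu=\nabla s$ and $J=1-\kappa s$, where $\kappa(\tau)$ is the curvature, positive for a disc. Then $dx=J\,d\tau\,ds$.

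The normal, mixed and tangential components of $D^2\varphi$ are

$$N=\varphi_{ss},\qquad M=\frac{\varphi_{s\tau}}J+\frac{\kappa\varphi_\tau}{J^2},\qquad T=\frac1J\partial_\tau\Big(\frac{\varphi_\tau}J\Big)-\frac{\kappa\varphi_s}J. \tag{2.1}$$

We identify symmetric matrices with such triples, so $|(N,M,T)|^2=N^2+2M^2+T^2$. For a symmetric field $\psi=(a,b,c)$, set

$$S=\partial_s(Ja)+2b_\tau+\kappa c,\qquad \Lambda=\partial_\tau\Big(\frac{c_\tau-2\kappa b}{J}\Big). \tag{2.2}$$

In plate theory, $S$ is the effective shear force. Integrating (2.1) by parts gives $J\operatorname{div}^2\psi=S_s+\Lambda$.

We call $\psi$ *regular in $G$* if it is bounded and locally $\mathcal C^{1,1}$, if $\operatorname{div}^2\psi\in L^2(G)$, and if $a(\cdot,s)$ and $S(\cdot,s)$ converge in $L^1$ as $s\downarrow0$. Integrating on $\{s>\varepsilon\}$ and letting $\varepsilon\to0$, we obtain for such fields

$$\int_G\varphi\operatorname{div}^2\psi=\int_G\psi:D^2\varphi+\int_{\partial G}(a\varphi_s-S\varphi)\,d\tau . \tag{2.3}$$

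This holds for $\varphi\in\mathcal C^\infty(\bar G)$, and by density for $\varphi\in W^{2,1}(G)$.

**Lemma 1** *Let $v$ be locally $\mathcal C^{3,1}$ on $\{0<s<s_0\}$, with $D^2v\neq0$ there. Then some locally $\mathcal C^{3,1}$ function on $G$ agrees with $v$ near $\partial G$ and has a nowhere vanishing hessian.*

*Proof.* Using a cutoff, extend $v|_{\{s<s_0/2\}}$ to a function $v^1$ on $G$. Take $\chi\in\mathcal C_c^\infty(G)$ equal to $1$ outside $\{s<s_0/3\}$. The image of the locally Lipschitz map $D^2v^1$ is a null set in the three-dimensional space of symmetric matrices. Choose a matrix $q$ with $-q$ outside this image.

The function $v^1+\frac12\chi\,x\cdot qx$ has nonzero hessian where $\chi=1$. For small $q$ the same is true elsewhere, since $|D^2v^1|$ is bounded below on $\operatorname{supp}\chi\cap\{s\le s_0/3\}$. $\square$

## 3 The second-order model and its relaxation

### 3.1 Presentation of the problems

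We denote by $(\mathcal P^0_{\lambda,\mu})$ and $(\mathcal P^N_{\lambda,\mu})$ the problems

$$\inf\{\mathcal F_{\lambda,\mu}(u,v)\mid (u,v)\in BV(\Omega)\times X\}$$

with $X=BH_0(\Omega)$ and $X=BH_N(\Omega)$ respectively. All our counterexamples rest on the next lemma.

**Lemma 2** *Let $v\in BH(\Omega)\setminus X$ and $w\in L^2(\Omega)$ satisfy:*

*i. $(w,\varphi)\le TV^2(\varphi)$ for every $\varphi\in X$;*

*ii. there are $v_n\in X$ with $v_n\to v$ in $L^2$ and $\limsup TV^2(v_n)\le (w,v)$;*

*iii. for some $\lambda'<\lambda$, $\mu|(w,u)|\le\lambda'\,TV(u)$ for every $u\in BV(\Omega)$.*

*Then the problem with datum $u_d=v+\mu w$ has no solution. Moreover, (i) implies (iii) when $\lambda/\mu>C_\Omega\|w\|_2$.*

*Proof.* Set $m=\frac{\mu^2}2\|w\|_2^2+\mu(w,v)$. Expanding the square and using (i) and (iii), we get for every admissible pair

$$\mathcal F_{\lambda,\mu}(u,\varphi)\ge m+\frac12\|v-u-\varphi\|_2^2+(\lambda-\lambda')TV(u).$$

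By (ii), the pairs $(0,v_n)$ show that the infimum is $m$. A minimizer would therefore have $u$ constant and $\varphi=v-u\notin X$, which is impossible.

Finally, (i) applied to constants shows that $w$ has mean zero. Hence $|(w,u)|\le C_\Omega\|w\|_2TV(u)$. $\square$

### 3.2 An existence result

A nonzero normal derivative acts as a crease lying on $\partial\Omega$. Where $\kappa>0$, moving this crease inwards shortens it. The difficulty is that the curvature terms in (2.1) produce errors of the same order as this gain.

**Proposition 1** *Let $\Omega$ be smooth, $v\in BH(\Omega)$ and $\delta>0$. There are $v_\varepsilon\in BH_N(\Omega)$ such that, as $\varepsilon\to0$,*

$$\|v_\varepsilon-v\|_2=o(\varepsilon),\qquad TV^2(v_\varepsilon)\le\mathcal E(v)-\frac\varepsilon2\int_{\partial\Omega}\kappa|\partial_nv|+\delta\varepsilon+o(\varepsilon).$$

*Proof.* Let $g,p\in L^1(\partial\Omega)$ be the traces of $v_s$ and $v_\tau$, and let $\tilde v$ be the extension of $v$ that is even in $s$. Fix a smooth cutoff $\chi(s)$, supported in the coordinate neighborhood and equal to $1$ near $0$. Set

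$$\Phi(\tau,s)=(\tau+\beta\chi(s),\,s+\alpha\chi(s)),$$

extended by the identity.

Fix $K\ge1$. Let $\alpha$ be uniformly distributed on $(-\varepsilon,\varepsilon)$, and let $\beta$ be independent of $\alpha$, with density $k(\beta)=e^{-|\beta|/(K\varepsilon)}/(2K\varepsilon)$. We define

$$v_\varepsilon=\mathbb E[\tilde v\circ\Phi].$$

Near $\partial\Omega$ this function is $\mathcal C^1$ and even in $s$. Thus $v_\varepsilon\in BH_N(\Omega)$, and $D^2v_\varepsilon$ does not charge $\{s=\varepsilon\}$.

Since $\tilde v\in H^1$, the map $(\alpha,\beta)\mapsto\tilde v\circ\Phi\in L^2(\Omega)$ is Lipschitz and is differentiable at $0$. As $(\alpha,\beta)$ is centered, $\|v_\varepsilon-v\|_2=o(\varepsilon)$. Here and below, $K$ is fixed while $\varepsilon\to0$.

*Step 1: the interior.* Let $\Omega_\varepsilon=\{x\in\Omega\mid s>\varepsilon\}$, where $s$ is the distance to $\partial\Omega$. On this set,

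$$D^2(v\circ\Phi)=D\Phi^{T}(D^2v\circ\Phi)D\Phi+(\nabla v\circ\Phi)\cdot D^2\Phi .$$

Up to $O(\alpha^2+\beta^2)$, $D^2\Phi$ is linear in $(\alpha,\beta)$. Also $\nabla v\circ\Phi-\nabla v$ tends to $0$ in $L^1$ with $(\alpha,\beta)$. So the expectation of the second term is $o(\varepsilon)$ in $L^1(\Omega_\varepsilon)$.

By a change of variables, the mass of the first term is

$$\int_{\Omega_{\varepsilon+\alpha}}\big(1+l_y(\alpha,\beta)+O(\alpha^2+\beta^2)\big)\,d|D^2v|(y),$$

where the $l_y$ are uniformly bounded linear forms. The linear term has expectation zero for $y\in\Omega_{2\varepsilon}$. The other points contribute $O(\varepsilon)|D^2v|(\Omega\setminus\Omega_{2\varepsilon})=o(\varepsilon)$ to it. Therefore

$$|D^2v_\varepsilon|(\Omega_\varepsilon)\le\int_\Omega\min\Big(\frac{s}{2\varepsilon},1\Big)\,d|D^2v|+o(\varepsilon). \tag{3.4}$$

*Step 2: the boundary layer.* Let $\mathsf A=(v_{ss},v_{s\tau},v_{\tau\tau})$, viewed as a finite measure in the variables $(\tau,s)$, $s>0$. Set

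$$\mathsf C=\mathsf A+(0,\kappa p,-\kappa g)\,d\tau\,ds .$$

We have $|\mathsf A|(\{0<s<2\varepsilon\})\to0$, and by the definition of traces

$$\int_0^{2\varepsilon}\!\!\int\big(|v_\tau-p|+|v_s-g|\big)\,d\tau\,ds=o(\varepsilon).$$

By (2.1), the measures $D^2v$ and $\mathsf C$ thus differ by a mass $o(\varepsilon)$ on $\{0<s<2\varepsilon\}$.

We periodize $k$ on each boundary component. For a measure $\mathsf B$ and $0<s<\varepsilon$, put

$$\mathsf B^\pm(\tau,s)=\frac1{2\varepsilon}\int_{\{0<s'<\varepsilon\pm s\}}k(\tau-\tau')\,d\mathsf B(\tau',s').$$

Write $\theta=s/\varepsilon$, $\hat p=k*(\kappa p)$ and $\hat g=k*(\kappa g)$. The measure $\tilde v_{ss}$ contains the term $2g\,d\tau$ on $\{s=0\}$. Moreover, $\partial_\tau v_\varepsilon\to p$ and $\partial_sv_\varepsilon\to\theta g$ in $L^1(d\tau\,d\theta)$. Hence, up to an error $o(\varepsilon)$ in $L^1(d\tau\,ds)$, the matrix $JD^2v_\varepsilon$ is equal on $\{0<s<\varepsilon\}$ to

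$$\mathsf M=\Big(\frac{J\,k*g}\varepsilon+\mathsf A_1^++\mathsf A_1^-,\ \ \mathsf A_2^+-\mathsf A_2^-+\hat p,\ \ \mathsf A_3^++\mathsf A_3^--\theta\hat g\Big).$$

We compare $|\mathsf M|$ with

$$m=\frac{J\,k*|g|}{\varepsilon}+|\mathsf C|^++|\mathsf C|^- .$$

Fubini's theorem gives

$$\int_0^\varepsilon\!\!\int m\,d\tau\,ds=\int|g|-\frac\varepsilon2\int\kappa|g|+\int_\Omega\Big(1-\frac s{2\varepsilon}\Big)_+d|D^2v|+o(\varepsilon). \tag{3.5}$$

Set $e=(|\mathsf M|-m)_+$. By (3.4) and (3.5), it remains to prove that $\limsup_{\varepsilon\to0}\iint e\,d\tau\,d\theta\le\delta$ when $K$ is large.

*Step 3: the excess.* Let $\mathcal R$ be the isometry that changes the sign of the mixed component. We can write $\mathsf M-(Jk*g/\varepsilon,0,0)$ in two ways:

$$\mathsf C^++\mathsf C^-+\big(0,-2\mathsf A_2^-,(1-\theta)\hat g\big)=\mathsf C^++\mathcal R\mathsf C^-+(1-\theta)(0,\hat p,\hat g).$$

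The first expression gives

$$e\le C|\mathsf A_2^-|+|\hat g|. \tag{3.6}$$

The second one, together with the inequality $|\mathsf M|-|\mathsf M-\mathsf E|\le\mathsf M:\mathsf E/|\mathsf M|$, gives

$$e\le\frac{2|\mathsf M_2||\hat p|+|\mathsf M_3||\hat g|}{\max(|\mathsf M|,m)}\le C(|\hat p|+|\hat g|). \tag{3.7}$$

In particular $e$ is equi-integrable in $(\tau,\theta)$.

On $\{g\ne0\}$, we have $\varepsilon m\to|g|$ and $\varepsilon\mathsf M_2,\varepsilon\mathsf M_3\to0$ in $L^1(d\tau\,d\theta)$. By (3.7), $e\to0$ in measure on this set, and hence in $L^1$.

On $\{g=0\}$, we have $\hat g\to0$ in $L^1$. Note that $|k'|\le k/(K\varepsilon)$, and that

$$k*|v_s(\cdot,s')|\le k*|g|+2\varepsilon|\mathsf A_1|^+\qquad\text{for a.e. } s'<\varepsilon+s .$$

Moving the $\tau$-derivative onto $k$, we deduce that $|\mathsf A_2^\pm|\le2m/K$. We use (3.6) where $m\le\sqrt K$, and the first inequality of (3.7) where $m>\sqrt K$. In both cases $e\le C(1+\hat p^2)/\sqrt K+|\hat g|$.

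Combining this with (3.7), we obtain

$$\limsup_{\varepsilon\to0}\iint e\,d\tau\,d\theta\le C\int_{\partial\Omega}\min\Big(|p|,\frac{1+p^2}{\sqrt K}\Big)d\tau,$$

with $C$ independent of $K$. The right-hand side tends to $0$ as $K\to\infty$. $\square$

**Theorem 1 (Existence)** *Let $\Omega$ be smooth, with $\kappa>0$ almost everywhere on $\partial\Omega$. Then $(\mathcal P^N_{\lambda,\mu})$ has a solution for every $u_d\in L^2(\Omega)$ and all $\lambda,\mu>0$.*

*Proof.* Consider the relaxed problem

$$\inf\Big\{\frac12\|u_d-u-v\|_2^2+\lambda TV(u)+\mu\,\mathcal E(v)\ \Big|\ (u,v)\in BV(\Omega)\times BH(\Omega)\Big\}. \tag{3.8}$$

Integration along normals gives, for small $\varepsilon$,

$$\mathcal E(v)\ge|D^2v|(\Omega_\varepsilon)+\frac{1-C\varepsilon}\varepsilon\int_0^\varepsilon\!\!\int|v_s|\,d\tau\,ds .$$

The right-hand side is lower semi-continuous in $W^{1,1}$ and tends to $\mathcal E(v)$ as $\varepsilon\to0$. So $\mathcal E$ is lower semi-continuous as well.

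A minimizing sequence normalized by $\bar u=0$ is bounded in $BV\times BH$. Hence (3.8) has a solution $(u,v)$.

Compare it with $(u,v_\varepsilon)$, where $v_\varepsilon$ is given by Proposition 1. The quadratic term changes by $o(\varepsilon)$, so $\int\kappa|\partial_nv|\le2\delta$ for every $\delta>0$. Thus $\partial_nv=0$. Since $\mathcal E=TV^2$ on $BH_N(\Omega)$, the pair $(u,v)$ solves $(\mathcal P^N_{\lambda,\mu})$. $\square$

## 4 Data without solution

### 4.1 Rectangles

Here $\Omega=(0,L)\times(0,\ell)$ with $L\ge\ell$. We first prove a Poincaré inequality with its optimal constant.

**Lemma 3** *Every $\varphi\in BH_N(\Omega)$ satisfies $TV(\varphi)\le\frac L2TV^2(\varphi)$.*

*Proof.* We refine Gagliardo's slicing argument. Let $f$ be a $BV$ function on the unit square, with zero trace on the vertical sides, and write $\|\cdot\|$ for the mass of a measure. Set

$$F(y)=\operatorname*{ess\,sup}_x|f(x,y)|,\qquad c=\operatorname{ess\,inf}F,\qquad m=\int_0^1(F-c)\,dy .$$

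Then $c+m\le\frac12\|f_x\|$.

Let $V(x)$ be the variation of $f(x,\cdot)$. For almost every $x$, the essential infimum of $|f(x,\cdot)|$ is at most $c$. Therefore $(|f|-c)_+\le\min(F(y)-c,V(x))$, and

$$\int f^2\le c^2+2cm+m\|f_y\|\le(c+m)^2+\tfrac14\|f_y\|^2\le\tfrac14\big(\|f_x\|^2+\|f_y\|^2\big).$$

After rescaling, we apply this to $\varphi_x$ and, exchanging the variables, to $\varphi_y$. This yields

$$\Big(\frac{TV(\varphi)}{L\ell}\Big)^2\le\frac1{L\ell}\int_\Omega|\nabla\varphi|^2\le\frac1{4\ell^2}\sum_{i,j}\|\partial_{ij}\varphi\|^2\le\frac{TV^2(\varphi)^2}{4\ell^2}.$$

The last step is Minkowski's inequality. $\square$

**Theorem 2** *On the rectangle, $(\mathcal P^N_{\lambda,\mu})$ has a solution for every $u_d\in L^2(\Omega)$ if and only if $\mu\ge\lambda L/2$. If $\mu<\lambda L/2$, there is a smooth function such that no datum in an $L^\infty$-neighborhood of it has a solution.*

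*Proof.* If $\mu\ge\lambda L/2$, Lemma 3 gives $\mathcal F_{\lambda,\mu}(u+v,0)\le\mathcal F_{\lambda,\mu}(u,v)$. The ROF minimizer, together with $v=0$, is then a solution.

Assume $\mu<\lambda L/2$. Choose a smooth function $a$ on $[0,L]$, strictly decreasing from $1$ to $-1$, such that

$$a'(0)=a'(L)=0,\qquad a''(0)<0<a''(L),\qquad \mu\|a'\|_\infty<\lambda .$$

Any datum close to $x+\mu a''(x)$ in $L^\infty$ can be written as $v+\mu w$, with

$$v=c_0+c_1x,\qquad w=a''+f,$$

where $c_1>0$, $\|f\|_\infty$ is small, and $f$ is orthogonal to $1$ and $x$. Clearly $v\notin BH_N(\Omega)$. We check the assumptions of Lemma 2.

For $\varphi\in BH_N(\Omega)$, two integrations by parts give $(a'',\varphi)=\int a\,d\varphi_{xx}$. Hence, for some $c>0$,

$$TV^2(\varphi)-(a'',\varphi)\ge c\,I(\varphi),\qquad I(\varphi):=\int_\Omega x^2(L-x)^2\,d|D^2\varphi| .$$

Since $\varphi_y=0$ on the horizontal sides, Poincaré's inequality provides $\tilde\varphi=\varphi-b_0-b_1x$ whose $W^{1,1}$ norm on $\{L/3<x<2L/3\}$ is at most $CI(\varphi)$. Taylor's formula in $x$, averaged over base points in this middle third, then gives $\|\tilde\varphi\|_{L^1(\Omega)}\le CI(\varphi)$. Thus $|(f,\varphi)|=|(f,\tilde\varphi)|\le C\|f\|_\infty I(\varphi)$, and (i) holds for small $f$.

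For (ii), take $v_n=c_0+c_1\min(\max(x,1/n),L-1/n)$. Then $TV^2(v_n)=2\ell c_1=(w,v)$.

Finally, $|(w,u)|\le(\|a'\|_\infty+C\|f\|_\infty)TV(u)$, which gives (iii). $\square$

**Remark 1** If $\mu\pi<\lambda L$, we may take $a=\cos(\pi x/L)$. The image $u_d=x-\mu(\pi/L)^2\cos(\pi x/L)$ then has no optimal decomposition. The proof of Theorem 2 also applies on the interval $(0,L)$, where the two boundary conditions coincide.

### 4.2 The zero gradient condition

We start from a function with a crease along a prescribed closed curve.

**Lemma 4** *Let $D\subset\Omega$ be a $\mathcal C^{3,1}$ domain with boundary $\Gamma$, which may meet $\partial\Omega$. Let $d$ be the signed distance to $\Gamma$, positive in $D$. There is $v\in W^{2,1}(D)$, equal to $d+d^{6/5}$ near $\Gamma$, with the following properties.*

*i. The field $\psi^D=D^2v/|D^2v|$ is regular in $D$. Its values of $a$ and $S$ on $\Gamma$ are those of $\nabla d\otimes\nabla d$.*

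*ii. The extension of $v$ by zero belongs to $BH(\Omega)$. It is the $L^2$ limit of functions $v_n\in BH_0(\Omega)$ such that $TV^2(v_n)\to\int_Dv\operatorname{div}^2\psi^D$.*

*Proof.* We use the coordinates attached to $D$. Let $F(s)=s+s^{6/5}$. For $v=F(s)$, formula (2.1) gives

$$N=\tfrac6{25}s^{-4/5},\qquad M=0,\qquad T=-\kappa F'/J .$$

Extend $v$ to $D$ by Lemma 1.

Near $\Gamma$ we have $\psi^D=(1,0,y)/\sqrt{1+y^2}$, where $y=T/N$ satisfies $|\partial_s^jy|\le Cs^{4/5-j}$ for $j\le2$. It follows that

$$a\to1,\qquad S\to-\kappa,\qquad S_s=O(s^{-2/5}).$$

Moreover $\Lambda$ is bounded, because $\kappa\in\mathcal C^{1,1}$. This proves (i).

By (2.3), $\int_Dv\operatorname{div}^2\psi^D=|D^2v|(D)+\mathcal H^1(\Gamma)$. Let $v_n=v$ on $\{d>1/n\}$ and $v_n=F(1/n)$ elsewhere. Then $v_n\in BH_0(\Omega)$ and

$$TV^2(v_n)=|D^2v|(\{d>1/n\})+F'(1/n)\,\mathcal H^1(\{d=1/n\}).$$

This gives (ii). $\square$

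**Theorem 3** *Assume that $\partial\Omega$ contains a smooth arc. There is $\rho_0$ such that, whenever $\lambda/\mu>\rho_0$, problem $(\mathcal P^0_{\lambda,\mu})$ has no solution for some $u_d\in L^2(\Omega)$.*

*Proof.* Take a coordinate box $U$ around a piece of the arc, with $U\cap\Omega=U\cap\{s>0\}$. Choose a smooth domain $D\subset\Omega$ such that $\bar D\subset U$ and $\Gamma\cap\partial\Omega$ contains an arc. The function $v$ of Lemma 4 has $|\nabla v|=1$ on that arc, so $v\notin BH_0(\Omega)$.

Extend $\psi^D$ outside $D$ by $\nabla d\otimes\nabla d$, multiplied by a cutoff equal to $1$ near $\Gamma$. The extension has norm at most $1$ and compact support in $U$. By Lemma 4(i), the terms on $\Gamma$ in (2.3) cancel, so $\operatorname{div}^2\psi^D\in L^2(U)$.

Next consider

$$\psi'=c\,\chi(\tau)\,s\,\zeta(s/\varepsilon)\,\nu\otimes\nu ,$$

where $\chi$ and $\zeta$ are cutoffs with $\int\chi=1$ and $\zeta=1$ near $0$. We place its support in $U$, away from that of $\psi^D$. By (2.3), $\int_\Omega\operatorname{div}^2\psi'=-c$.

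Choose $c$ so that $w=\operatorname{div}^2(\psi^D+\psi')$ has zero integral on $\Omega$, and then $\varepsilon$ so that $|\psi'|\le1$. The integral of $w$ on $U\setminus\Omega$ also vanishes.

Let $\varphi\in BH_0(\Omega)$. Its trace on $U\cap\partial\Omega$ is constant. Extending $\varphi$ by this constant gives $\tilde\varphi\in BH(U)$, with no additional hessian mass. By mollification,

$$(w,\varphi)=\int_Uw\tilde\varphi\le|D^2\tilde\varphi|(U)\le TV^2(\varphi).$$

This is assumption (i) of Lemma 2, and Lemma 4 provides assumption (ii). $\square$

### 4.3 The Neumann condition on smooth domains

We now show that the curvature assumption of Theorem 1 cannot be weakened.

**Theorem 4** *Let $\Omega$ be smooth. Then $(\mathcal P^N_{\lambda,\mu})$ has a solution for all $u_d\in L^2(\Omega)$ and all $\lambda,\mu>0$ if and only if $\kappa>0$ almost everywhere. Otherwise, for every sufficiently large ratio $\lambda/\mu$, some datum has no solution.*

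Sufficiency is Theorem 1. The rest follows from Lemma 2 and the next two propositions.

**Proposition 2** *Let $\Omega$ be smooth, with $\kappa\ge0$, and assume that $\Sigma=\{\kappa=0\}$ has positive length. Then there are $v\in BH(\Omega)\setminus BH_N(\Omega)$ and $w\in L^2(\Omega)$ satisfying (i) and (ii) of Lemma 2 for $X=BH_N(\Omega)$.*

*Proof.* Since $\kappa\geq0$, the boundary is a single closed curve and $\Sigma\ne\partial\Omega$. Set $r=0$ on $\Sigma$. On each complementary arc $(\tau_1,\tau_2)$, set

$$r(\tau)=\frac{(\tau-\tau_1)(\tau_2-\tau)}{\tau_2-\tau_1}.$$

Then $r$ is comparable to $\operatorname{dist}(\tau,\Sigma)$, and $|\partial_\tau^i(r^j)|\le Cr^{j-i}$ off $\Sigma$. As $\kappa$ is smooth and nonnegative, $\kappa\le Cr^2$.

For small $\varepsilon$, put

$$h=\varepsilon r^4\in\mathcal C^{3,1},\qquad D=\Omega\setminus\{s\le h(\tau)\}.$$

Let $v$ and $\psi^D$ be given by Lemma 4. We have $v_s=1$ almost everywhere on $\Sigma$, so $v\notin BH_N(\Omega)$. It remains to extend $\psi^D$ to $\Omega$ with zero shear force on $\partial\Omega$.

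Let $\psi^0$ be a $\mathcal C^{2,1}$ field on $\bar\Omega$ that equals $\nabla d\otimes\nabla d$ near $\bar\Omega\setminus D$. Put $e_0=\sqrt\varepsilon\,r^6$, and let $-e_1$ be the value on $\partial\Omega$ of the shear force $S$ of $(1-e_0)\psi^0$. Then $e_1\in\mathcal C^{1,1}$.

The curvature of $\Gamma$ is bounded by $C(\kappa+|h'|+|h''|)\le Cr^2$. The point of $\Gamma$ nearest to $(\tau,0)$ lies within distance $h(\tau)$, so $|D^2d|\le Cr^2$ on $\partial\Omega$. By (2.2),

$$|e_1|\le C(\kappa+|D^2d|+|e_0'|)\le Cr^2,$$

with $C$ independent of $\varepsilon$. We fix $\varepsilon$ so small that $h|e_1|\le e_0\le1$.

Take a smooth cutoff $0\le\zeta\le1$, equal to $1$ near $0$ and to $0$ beyond $1/2$. Define

$$\psi^1=\zeta(s/h)\,\big(-e_0\psi^0+e_1s\,\nu\otimes\nu\big)\quad\text{for }\tau\notin\Sigma,$$

and $\psi^1=0$ elsewhere. This field is locally $\mathcal C^{1,1}$ in $\Omega$. Its first derivatives are $O(r^2)$ and its second derivatives are $O(r^{-2})$. Its support has width at most $\varepsilon r^4$, so its second derivatives belong to $L^2$. Thus $\psi^0+\psi^1$ is regular in $\Omega$. By the choice of $e_1$, which vanishes on $\Sigma$, its shear force is zero on $\partial\Omega$.

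Set $\psi=\psi^D$ in $D$ and $\psi=\psi^0+\psi^1$ in $\Omega\setminus D$. On the latter set,

$$|\psi|\le1-\zeta(s/h)\,(e_0-h|e_1|)\le1 .$$

Apply (2.3) to $\psi^0+\psi^1$ in $\Omega$, and to $\psi^D-\psi^0$ in $D$. The second application has no boundary terms, by Lemma 4(i). Adding the two identities, we find that $w=\operatorname{div}^2\psi\in L^2(\Omega)$ and

$$(w,\varphi)=\int_\Omega\psi:D^2\varphi+\int_{\partial\Omega}a\varphi_s\le\mathcal E(\varphi)\qquad\forall\varphi\in\mathcal C^\infty(\bar\Omega).$$

The inequality extends to $BH(\Omega)$ by approximation, which gives (i). Assumption (ii) follows from Lemma 4, because $BH_0(\Omega)\subset BH_N(\Omega)$. $\square$

**Remark 2** The set $\Sigma$ may be a Cantor set of positive length. Existence can therefore fail on a smooth strictly convex domain.

**Proposition 3** *The conclusion of Proposition 2 also holds if $\Omega$ is smooth and $\kappa<0$ somewhere.*

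*Proof.* We shall construct $v\in W^{2,1}(\Omega)$ such that $\psi=D^2v/|D^2v|$ is regular and, on $\partial\Omega$,

$$S=0,\qquad v_s=g\ge0,\qquad g\not\equiv0,\qquad a=1\text{ on }\operatorname{supp}g. \tag{4.9}$$

This is enough. Indeed, for $w=\operatorname{div}^2\psi$, formula (2.3) and approximation give $(w,\varphi)\le\mathcal E(\varphi)$ on $BH(\Omega)$, with equality at $v$. Then (i) holds, and (ii) follows from Proposition 1.

*Step 1: the form of $v$.* Fix a closed arc $I$ on which $\kappa<0$. Choose $v_0\in\mathcal C^\infty(\partial\Omega)$ such that $v_0'=0$ at both ends of $I$, and such that $v_0''$ and $\kappa v_0'$ have no common zero.

To do so, select on each boundary component an open arc where $\kappa\ne0$, one of these arcs containing $I$. Outside the arcs, take $v_0'$ with nonzero derivative. Inside them, complete $v_0'$ so that it has mean zero on each component and only simple zeros, among which are the ends of $I$.

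Take a smooth $g\ge0$, $g\not\equiv0$, supported in the interior of $I$ and so small that

$$Q_0^2:=(v_0''-\kappa g)^2+2(g'+\kappa v_0')^2>0\quad\text{on }\partial\Omega .$$

Write $t=\operatorname{dist}(\tau,I)$. We also fix:

- a smooth $A>0$ on $\partial\Omega$, equal to $Q_0/\sqrt{2|\kappa|}$ near $I$;
- a function $\eta$ that vanishes on $I$, is smooth and positive off $I$, and equals $t^5$ for small $t$;
- a function $Y\in\mathcal C_c^\infty([0,1))$ with $Y(y)=y^3/6$ near $0$.

With $\sigma=\sqrt{\eta^2+s}$, set near $\partial\Omega$

$$v=v_0+gs+A\Big(\frac43(\sigma^3-\eta^3)-2\eta s\Big)+\frac B2s^2+\omega\,\eta^4\,Y(s/\eta^2). \tag{4.10}$$

The last term is zero over $I$. The functions $B(\tau)$ and $\omega(\tau)$ will be chosen below. The first is smooth on $\partial\Omega$, and the second is smooth on the closure of $\partial\Omega\setminus I$. The function $v$ is $\mathcal C^4$ for $s>0$, and $v_s=g$ at $s=0$.

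With the notation (2.1), put

$$Q^2=2M^2+T^2,\qquad P=\sigma N,\qquad R=\sqrt{P^2+\sigma^2Q^2}.$$

Then $\psi=(P,\sigma M,\sigma T)/R$. At $s=0$ we have $Q=Q_0$ and $P=A+B\eta$.

*Step 2: over $I$.* Here $\sigma=\sqrt s$ and $P=A+B\sigma$. The field $\psi$ is a smooth function of $(\tau,\sigma)$, and

$$a=1-\frac{\sigma^2Q^2}{2(A+B\sigma)^2}+O(\sigma^4).$$

So $S$ is also smooth in $(\tau,\sigma)$. At $\sigma=0$,

$$a=1,\qquad S=-\kappa-\frac{Q_0^2}{2A^2}=0,\qquad \partial_\sigma S=\frac{3Q_0^2}{2A^3}B+(\text{terms independent of }B).$$

We choose $B$ on $I$ so that the last expression vanishes, and extend it smoothly. Then $S_s=\partial_\sigma S/(2\sigma)$ and $\Lambda$ are bounded over $I$.

*Step 3: near the ends of $I$.* Let $t>0$ and $s$ be small, so that $g=0$. Give $\eta$ weight $1$ and $s$ weight $2$. In (4.10), the factors of $A$, $B$ and $\omega$ are homogeneous in $(\eta,s)$, of degrees $3$, $4$ and $4$, and are smooth away from the origin. As $\eta=t^5\le\sigma$, the chain rule gives

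$$|\partial_\tau^i\partial_s^j(v-v_0)|\le C\sigma^{2-2j}(\sigma+t^{5-i}),\qquad 0\le i,j\le4 .$$

We have $|v_0'|\le Ct$ and $P=A+\sigma\big(B+\omega Y''(s/\eta^2)\big)$. It follows that, for $j=1,2$,

$$|M|\le C(t+\sigma),\qquad |\partial_s^jM|\le C\sigma^{-2j}(\sigma+t^4),\qquad |\partial_s^jT|+|\partial_s^jP|\le C\sigma^{1-2j}.$$

Likewise, $\partial_\tau$, $\partial_\tau^2$ and $\sigma^2\partial_s\partial_\tau$ applied to any of $\sigma,P,M,T$ give bounded functions, and

$$|\sigma_\tau|+\sigma^2|\sigma_{s\tau}|\le Ct^4 .$$

Both $P$ and $R$ are bounded below. In particular, $\Lambda$ is bounded.

The vanishing of $v_0'$ at the ends of $I$ is used through the inequality $(t+\sigma)(\sigma+t^4)\le C\sigma$. With $\Theta=Q^2/P^2$, it yields

$$|\partial_s^j\Theta|\le C\sigma^{1-2j}\quad(j=1,2),\qquad |\partial_s^jb_\tau|+|\partial_s^jc|\le C\sigma^{1-2j}\quad(j=0,1).$$

Since $a=(1+\sigma^2\Theta)^{-1/2}$ and $\partial_s\sigma^2=1$, we conclude that

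$$S=-\kappa-\frac\Theta2+O(\sigma),\qquad S_s=O(1/\sigma). \tag{4.11}$$

The function $1/\sigma$ is square integrable in this region, because $\int_0^1\log(1+t^{-10})\,dt<\infty$.

*Step 4: the choice of $\omega$.* Let $S^0$ be the boundary value of $S$ obtained with $\omega=0$. At $s=0$ and for small $t$, we have $\Theta=2|\kappa|+O(\eta)$. Hence (4.11) gives $S^0=O(t^5)$. By (4.10), $S^0$ is the quotient by a power of $t$ of a function that is smooth up to $t=0$. Thus $S^0/\eta$ is smooth up to $t=0$.

The last term of (4.10) does not change $N$, $M$, $T$, $M_s$ or $T_s$ at $s=0$. It adds $\omega/\eta^2$ to $N_s$, and therefore adds $\omega\eta Q_0^2/R^3$ to $S$. We take

$$\omega=-\frac{S^0R^3}{\eta\,Q_0^2}\Big|_{s=0}.$$

This function has the required smoothness, and now $S=0$ on all of $\partial\Omega$.

Finally, $Q$ is continuous up to the boundary, so $D^2v\ne0$ in a thin collar. Away from $I$, $\psi$ is smooth up to the boundary. Extend $v$ to $\Omega$ by Lemma 1. Near $\partial\Omega$ we have $|D^2v|\le Cs^{-1/2}$, so $v\in W^{2,1}(\Omega)$. Steps 2 and 3 show that $\psi$ is regular, and (4.9) holds. $\square$

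## 5 Conclusion

In the plane, the existence statement of [2] fails for the condition $\nabla v=0$ as soon as the boundary has a smooth arc. For the condition $\partial_nv=0$, it holds on exactly those smooth domains whose curvature is positive almost everywhere. On a rectangle, the usual image domain, the Neumann version holds only for weights that make the second order component unnecessary.

Some questions remain. We have found the critical ratio $\lambda/\mu$ only for the Neumann problem on rectangles and intervals. The data built in Theorems 3 and 4 are only shown to lie in $L^2$, and the geometric criterion for bounded data may be different. Dimensions $d\ge3$ are not treated.
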